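# Paths with weights of rank one for monotone semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The weighted infeasible-interior-point paths of a semidefinite linear complementarity problem are defined by $(XY+YX)/2=rM$, and their theory assumes a positive definite weight $M$. We show that for solvable monotone problems a generic weight of rank one is enough. For every nonzero $M\succeq0$ and almost every infeasibility vector, the path is unique and analytic for $r>0$. It consists of positive definite matrices if $M$ has rank at least two. For almost every choice of both the weight and the infeasibility vector, it converges to a maximally complementary solution. If the problem has a strictly complementary solution, then almost every such path is also analytic at $r=0$, and it can be followed with an arbitrarily high order of convergence, provided a tolerance is chosen small enough.

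**Keywords:** semidefinite linear complementarity problems, infeasible-interior-point paths, singular weights, high-order methods.

## 1. Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with dimension $\bar n:=n(n+1)/2$ and scalar product $\langle X,Y\rangle:=\operatorname{tr}XY$. Given linear maps $P,Q:\mathcal S^n\to\mathbb R^{\bar n}$ and $q\in\mathbb R^{\bar n}$, the semidefinite linear complementarity problem asks for a pair $Z=(X,Y)$ with

$$(SDLCP)\qquad P(X)+Q(Y)=q,\qquad XY=0,\qquad X,Y\succeq0 .$$

We write $[P,Q]Z:=P(X)+Q(Y)$ and denote the null space of $[P,Q]$ by $\mathcal N$. All norms are Euclidean (Frobenius) norms. The problem is *monotone* if

$$\langle A,B\rangle\ge0\quad\text{for all }(A,B)\in\mathcal N. \tag{1}$$

Any two solutions of a monotone problem satisfy $XY'=X'Y=0$, so the solution set is convex. If it is nonempty, there is therefore a largest subspace $\mathcal R_X$ among the ranges of the matrices $X$ in solutions, and likewise a largest $\mathcal R_Y$. A solution is *maximally complementary* if it attains both, and *strictly complementary* if $X+Y\succ0$. When a strictly complementary solution exists, the two notions coincide.

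**Assumption 1.1** *$(SDLCP)$ is monotone and has a solution.*

**Assumption 1.2** *$(SDLCP)$ is monotone and has a strictly complementary solution.*

Neither assumption requires a unique solution or a strictly feasible point. Monotonicity implies that $[P,Q]$ is onto (see the proof of Lemma 2.3), so the sets

$$\Omega:=\{[P,Q]Z\mid X,Y\succ0\},\qquad \mathcal M(r_0):=(\Omega-q)/r_0,\quad r_0>0,$$

are open. We use the symmetrization $X\circ Y:=(XY+YX)/2$ of Alizadeh, Haeberly and Overton (1998). The path $Z(r,M,\bar q)$, $0<r\le r_0$, with weight $M\succeq 0$ and infeasibility vector $\bar q\in\mathcal M(r_0)$, is defined by

$$(SDLCP)_{r,M,\bar q}\qquad [P,Q]Z=q+r\bar q,\qquad X\circ Y=rM,\qquad X,Y\succeq0 .$$

With $H_X(S):=XS+SX$, the linearization of this system at $Z$ is

$$\Psi_Z(A,B):=\big(P(A)+Q(B),\ H_Y(A)+H_X(B)\big).$$

We call $Z$ *regular* if $\Psi_Z$ is bijective.

For $M\succ0$ these paths are well understood. They exist and are unique (Monteiro and Pang, 1998). Under Assumption 1.2 they continue analytically through $r=0$ (Preiß and Stoer, 2004; see also Halická, 2002, and Lu and Monteiro, 2007). Preiß and Stoer (2003) used this continuation to construct methods of arbitrarily high local order. For semidefinite programs without strict complementarity, Mohammad-Nezhad, Sampourmahani and Terlaky (2026) obtain analyticity after a substitution $r=t^N$, again for $M\succ0$.

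This paper asks whether the weight has to be positive definite. For the standard linear complementarity problem, zero weights do destroy smoothness. The equations $x_i-y_i=w_i$, $x_iy_i=m_i$, $x_i,y_i\ge0$ give $x_i+y_i=(w_i^2+4m_i)^{1/2}$, so a single $m_i=0$ creates a hyperplane of kinks. A path that crosses this hyperplane still crosses it after a perturbation.

Matrices behave differently, because eigenvectors can rotate. Consider the system

$$[P,Q]Z=y,\qquad X\circ Y=M,\qquad X,Y\succeq0. \tag{2}$$

Let $\Gamma$ be the set of $y$ for which (2) has a solution with $X$ or $Y$ singular. Let $\Sigma$ be the set of $y$ for which it has a solution that is not regular.

**Theorem 1.1** *Let $(SDLCP)$ be monotone and let $M\succeq0$ have rank $m$. The sets $\Gamma$ and $\Sigma$ are semialgebraic, and*

$$\dim\Gamma\le\bar n-m,\qquad \dim\Sigma\le\bar n-m-1 .$$

*The set $\Omega\setminus\Sigma$ is open, and on it (2) has a unique solution, which is analytic in $y$. There is a monotone problem for which both bounds are attained for every $m<n$.*

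Thus rank one already gives the singularities codimension two, and a curve can avoid them.

**Theorem 1.2** *Let Assumption 1.1 hold, let $r_0>0$, and let $M\succeq0$ have rank $m\ge1$. For almost every $\bar q\in\mathcal M(r_0)$:*

*(a) $(SDLCP)_{r,M,\bar q}$ has a unique solution for every $0<r\le r_0$. This solution is regular, is analytic in $r$, and converges to a solution of $(SDLCP)$ as $r\downarrow0$.*

*(b) If $m\ge2$, then $X,Y\succ0$ for all $0<r\le r_0$. If $m=1$, this holds for all but finitely many of these $r$.*

For the behavior at $r=0$ we also choose the weight generically, in the form $M=GG^T$ with $G\in\mathbb R^{n\times m}$.

**Theorem 1.3** *Let Assumption 1.1 hold, let $r_0>0$ and $1\le m\le n$. For almost every $(G,\bar q)\in\mathbb R^{n\times m}\times\mathcal M(r_0)$, the limit of $Z(r,GG^T,\bar q)$ as $r\downarrow0$ is maximally complementary.*

**Theorem 1.4** *Let Assumption 1.2 hold, let $r_0>0$ and $1\le m\le n$. Almost every point of $\mathbb R^{n\times m}\times\mathcal M(r_0)$ has a neighborhood $\mathcal O$ with the following properties. For $0<r\le r_0$ and $(G,\bar q)\in\mathcal O$, the solution $Z(r,GG^T,\bar q)$ exists and is unique and regular. It extends to an analytic function of $(r,G,\bar q)$ on $(-\varepsilon,r_0]\times\mathcal O$ for some $\varepsilon>0$, and the values at $r=0$ are strictly complementary solutions of $(SDLCP)$.*

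So a single random vector $G$, together with a random $\bar q$, reproduces the qualitative properties for which positive definite weights are used. The paths themselves are quite unlike the central path. At relative accuracy $\epsilon$, the numerical ranks of $X$ and $Y$ add up to at most $n+O(m\log^2\epsilon^{-1})$ at every point (Proposition 2.1), whereas on the central path this sum can be $2n$. Examples in Section 3 show the limits of these statements. Section 5 gives a high-order method all of whose iterates have the same weight, which may have rank one.

Singular weights have been studied before as *weighted complementarity problems*; see Potra (2012) for the orthant and Chi, Gowda and Tao (2019) for symmetric cones. The solvability of (2) for $y\in\Omega$ and all $M\succeq0$ is due to Monteiro and Pang (1998). We know of no earlier result that relates the smoothness of the paths to the rank of the weight. Two of our tools have familiar origins. The parametrization in Section 2 is, for $M=rI$, that of smoothing methods (Chen and Tseng, 2003). Avoiding singularities by a random start is the principle of probability-one homotopies (Chow, Mallet-Paret and Yorke, 1978).

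We use the following facts on semialgebraic sets and maps (Bochnak, Coste and Roy, 1998).

- Sets and maps defined from semialgebraic ones by first-order formulas, including pointwise limits, are semialgebraic.
- For a semialgebraic map on a set $E$, the image has dimension at most $\dim E$. The points with an infinite fiber form a set of dimension at most $\dim E-1$.
- A semialgebraic subset of $\mathbb R^l$ either has interior points, or has dimension less than $l$ and measure zero.
- A semialgebraic map on an open set is $C^1$ on a dense open subset. A bounded semialgebraic function of one variable has one-sided limits.

## 2. The weighted system

Throughout this section $(SDLCP)$ is monotone and $M=GG^T$. For a pair $(X,Y)$ put $U:=X+Y$ and $W:=X-Y$. Then $X\circ Y=M$ is equivalent to $U^2=W^2+4M$. Define

$$\Phi(W,M):=\tfrac12(U+W,\ U-W),\qquad U:=(W^2+4M)^{1/2}. \tag{3}$$

The square root is operator monotone, so $U\succeq(W^2)^{1/2}\succeq\pm W$. Hence *the pairs with $X\circ Y=M$ and $X+Y\succeq0$ are exactly the pairs $\Phi(W,M)$, and they all satisfy $X,Y\succeq0$.*

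For such a pair and $C\in\mathcal S^n$, expanding the trace gives

$$\langle H_X(C),H_Y(C)\rangle=2\operatorname{tr}(XCYC)+2\operatorname{tr}(C^2M).$$

This computation underlies the usual proof that the Newton system is solvable (Shida, Shindoh and Kojima, 1998). We use it in the form

$$\|H_U(C)\|^2-\|H_W(C)\|^2=8\|X^{1/2}CY^{1/2}\|^2+8\|CG\|^2 . \tag{4}$$

For $G=G'=0$ the next lemma is the Lipschitz estimate of Araki and Yamagami (1981) for the absolute value of symmetric matrices.

**Lemma 2.1** *Let $Z=\Phi(W,GG^T)$ and $Z'=\Phi(W',G'G'^T)$ with $G,G'\in\mathbb R^{n\times m}$. Then*

$$\langle X-X',Y-Y'\rangle\le2\|G-G'\|^2. \tag{5}$$

*In particular, for fixed $M$ the maps $W\mapsto U$ and $W\mapsto\Phi(W,M)$ are nonexpansive.*

*Proof.* Inequality (5) is equivalent to

$$\|U-U'\|^2\le\|W-W'\|^2+8\|G-G'\|^2.$$

Append the columns of $\eta I$ to both $G$ and $G'$, and let $\eta\to0$ at the end. We may thus assume that $U\succ0$ along the segment from $(W,G)$ to $(W',G')$. Derivatives along this segment satisfy

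$$H_U(\dot U)=H_W(\dot W)+4(\dot GG^T+G\dot G^T).$$

Write $\dot U=H_U(C)$. The Cauchy–Schwarz inequality and (4) give

$$\|\dot U\|^2=\langle H_W(C),\dot W\rangle+8\langle CG,\dot G\rangle\le\|\dot U\|\,\big(\|\dot W\|^2+8\|\dot G\|^2\big)^{1/2}.$$

Integration proves (5). The last assertion follows from $2\|Z-Z'\|^2=\|U-U'\|^2+\|W-W'\|^2$. ∎

We introduce the sets

$$\mathcal B:=\{W\mid W\text{ has an eigenvector in }\ker M\},\qquad \mathcal K:=\{W\mid\ker W\cap\ker M\ne\{0\}\}.$$

In the language of control theory, $\mathcal B$ consists of the $W$ for which the pair $(W,G)$ is uncontrollable.

**Lemma 2.2** *Let $Z=\Phi(W,M)$.*

*(a) $X$ or $Y$ is singular if and only if $W\in\mathcal B$.*

*(b) $U$ is singular if and only if $W\in\mathcal K$. In this case $Z$ is not regular.*

*(c) If $U\succ0$, then $\ker\Psi_Z=\{(A,B)\in\mathcal N\mid YA=XB=0\}$, and all pairs in this space satisfy $AB=0$.*

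*Proof.* If $Xv=0$, then $v^TMv=v^TXYv=0$. Hence $Mv=0$, and $XYv=2Mv-YXv=0$. By symmetry,

$$M,\ XY\text{ and }YX\text{ vanish on }\ker X+\ker Y. \tag{6}$$

(a) By (6), $\ker X$ is invariant under $Y$. If it is nonzero, it contains an eigenvector of $Y$, which is an eigenvector of $W$ in $\ker M$. The same holds for $\ker Y$. Conversely, $Wv=\lambda v$ and $Mv=0$ imply $Uv=|\lambda|v$, so $Xv=0$ or $Yv=0$.

(b) The first statement follows from $U^2=W^2+4M$. If $Uv=0$ with $v\neq 0$, then $Xv=Yv=0$. So $v^T(H_Y(A)+H_X(B))v=0$ for all $A,B$, and $\Psi_Z$ is not onto.

(c) The inclusion "$\supset$" is clear. Let $(A,B)\in\ker\Psi_Z$, and put $\dot U:=A+B$ and $\dot W:=A-B$. Then $H_U(\dot U)=H_W(\dot W)$, and $\|\dot W\|\le\|\dot U\|$ by (1). Write $\dot U=H_U(C)$. Since $\langle H_W(C),\dot W\rangle=\|\dot U\|^2$, identity (4) gives

$$\|H_W(C)-\dot W\|^2\le\|H_W(C)\|^2-\|H_U(C)\|^2\le-8\|X^{1/2}CY^{1/2}\|^2 .$$

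Therefore $A=H_X(C)$, $B=H_Y(C)$ and $XCY=YCX=0$.

The ranges of $X$ and $Y$ span $\mathbb R^n$, so $\operatorname{ran}C\subset\ker X+\ker Y$. Now (6) yields $YA=YXC+YCX=0$, and likewise $XB=0$.

Finally, $Y$ maps $\ker X$ injectively into itself, hence onto itself. Thus

$$\operatorname{ran}B\subset\ker X\subset\operatorname{ran}Y\subset\ker A,$$

that is, $AB=0$. ∎

**Lemma 2.3** *System (2) has a solution for every $y\in\Omega$. If, for some $y$, it has a regular solution, then this is the only solution. In that case (2) also has a unique, regular solution for all nearby data $(y',M')$ with $M'\succeq0$, and this solution is the restriction of an analytic function of $(y',M')$.*

*Proof.* If $(P-Q)(W)=0$, then $(W,-W)\in\mathcal N$, and (1) gives $W=0$. So $P-Q$ is bijective. With $T:=-(P-Q)^{-1}(P+Q)$ we have

$$[P,Q]Z=\tfrac12(P-Q)(W-TU).$$

By (1), $\|TU\|\le\|U\|$ for all $U$.

Choose $Z_0$ with $[P,Q]Z_0=y$. The solutions of (2) correspond to the fixed points of

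$$W\mapsto W_0+T\big((W^2+4M)^{1/2}-U_0\big).$$

This map is nonexpansive by Lemma 2.1, so its fixed points form a convex set. A regular solution is isolated, and hence unique. The statement on nearby data follows from the implicit function theorem: the condition $X+Y\succ0$ persists, and it implies $X,Y\succeq0$.

If $y\in\Omega$, take $X_0,Y_0\succ0$. Replacing $T$ by $tT$, $0<t<1$, we obtain a contraction. Its fixed point satisfies $\|W-W_0\|\le\|U-U_0\|$, that is, $\langle X-X_0,Y-Y_0\rangle\ge0$. Hence

$$\langle X,Y_0\rangle+\langle X_0,Y\rangle\le\operatorname{tr}M+\langle X_0,Y_0\rangle .$$

These fixed points therefore stay bounded as $t\uparrow1$, and each cluster point solves (2). ∎

Preiß and Stoer (2003) also require $X\circ Y\succ0$ in the definition of $\mathcal M(r_0)$. Lemmas 2.2(a) and 2.3 with $M=I$ show that this gives the same set.

*Proof of Theorem 1.1.* The statement on $\Omega\setminus\Sigma$ follows from Lemma 2.3. For $m=n$, Lemma 2.2 shows that $\Gamma$ and $\Sigma$ are empty, so let $m<n$.

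The unit vectors $v\in\ker M$ form a sphere of dimension $n-m-1$. For fixed $v$, the conditions $Wv\in\mathbb Rv$ and $Wv=0$ define subspaces of codimension $n-1$ and $n$, respectively. So the pairs $(v,W)$ form two manifolds, of dimension $\bar n-m$ and $\bar n-m-1$. They project onto $\mathcal B$ and $\mathcal K$, and therefore

$$\dim\mathcal B\le\bar n-m,\qquad\dim\mathcal K\le\bar n-m-1.$$

Let $F(W):=[P,Q]\Phi(W,M)$. By Lemma 2.2, $\Gamma=F(\mathcal B)$ and $F(\mathcal K)\subset\Sigma$. This gives the bound for $\Gamma$.

Now let $y\in\Sigma\setminus F(\mathcal K)$. Then (2) has a solution with $U\succ0$ and some $0\ne(A,B)\in\ker\Psi_Z$. By Lemma 2.2(c),

$$(X+tA)\circ(Y+tB)=M\quad\text{for all }t,$$

so $Z+t(A,B)$ solves (2) for small $|t|$. Moreover, $(X+tA)B=0$ and $(Y+tB)A=0$, so each of these solutions has a singular component. Thus the restriction of $F$ to $\mathcal B$ has an infinite fiber over $y$. Such $y$ form a set of dimension at most $\bar n-m-1$, which gives the bound for $\Sigma$.

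For sharpness, identify $\mathbb R^{\bar n}$ with $\mathcal S^n$ and take $[P,Q]Z=X-Y$. Then $F$ is the identity, $\Gamma=\mathcal B$ and $\Sigma\supset\mathcal K$. On each of the two manifolds above, the pairs for which $W$ has simple eigenvalues form a nonempty open subset. There the projection to $W$ is finite-to-one, so both bounds are attained. ∎

**Remark 2.1** The singularities in the last example are true kinks. If $v$ is a unit vector in $\ker W\cap\ker M$, then replacing $W$ by $W+tvv^T$ replaces $U$ by $U+|t|vv^T$.

For $S\succeq0$ and $0<\epsilon<1$, let $\operatorname{rk}_\epsilon S$ be the number of eigenvalues of $S$ larger than $\epsilon\lambda_{\max}(S)$. The following estimate adapts a standard argument for Lyapunov equations (Penzl, 2000; Beckermann and Townsend, 2017).

**Proposition 2.1** *If $X,Y\succeq0$ and $X\circ Y$ has rank $m$, then*

$$\operatorname{rk}_\epsilon X+\operatorname{rk}_\epsilon Y\le n+m\lceil\log_4\epsilon^{-1}\rceil\lceil\log_9\epsilon^{-1}\rceil .$$

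*Proof.* Assume $X\ne0$, and call the two rounded logarithms $a$ and $b$. For $s>0$ let $C_s:=(X-sI)(X+sI)^{-1}$. Then

$$Y-C_sYC_s=4s(X+sI)^{-1}(X\circ Y)(X+sI)^{-1}$$

has rank $m$. Let $C$ be the product of the matrices $C_s^b$ over $s=2\cdot4^{-i}\lambda_{\max}(X)$, $1\le i\le a$. By telescoping, $Y-CYC$ has rank at most $abm$.

Let $E$ be spanned by the eigenvectors of $X$ with eigenvalues $x>\epsilon\lambda_{\max}(X)$. For each such $x$, one of the shifts satisfies $1/2\le x/s\le2$, and so $|x-s|/(x+s)\le1/3$. All factors $C_s$ are contractions. Hence $\|Cv\|^2\le\epsilon\|v\|^2$ on $E$.

It follows that $v^TYv\le\epsilon\lambda_{\max}(Y)\|v\|^2$ on $E\cap\ker(Y-CYC)$. This subspace has dimension at least $\operatorname{rk}_\epsilon X-abm$, and the min-max principle gives the claim. ∎

For $m=1$ and $\epsilon=10^{-6}$, the bound is $n+70$.

## 3. The paths and their limits

Let Assumption 1.1 hold, and fix a maximally complementary solution $Z^\star$. For $\bar q\in\mathcal M(r_0)$ choose $X_0,Y_0\succ0$ with $[P,Q]Z_0=q+r_0\bar q$. For $0<r\le r_0$ put

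$$\tau:=r/r_0,\qquad Z_\tau:=(1-\tau)Z^\star+\tau Z_0.$$

Then $q+r\bar q=[P,Q]Z_\tau\in\Omega$, so $(SDLCP)_{r,M,\bar q}$ is solvable. Each of its solutions satisfies $\langle X-X_\tau,Y-Y_\tau\rangle\ge0$. Since $\langle X^\star,Y^\star\rangle=0$, this gives

$$\begin{aligned}&\tau\big(\langle X,Y_0\rangle+\langle X_0,Y\rangle\big)+(1-\tau)\big(\langle X,Y^\star\rangle+\langle X^\star,Y\rangle\big)\\&\qquad\le r\operatorname{tr}M+\langle X_\tau,Y_\tau\rangle=O(r).\end{aligned} \tag{7}$$

In particular, the solutions are bounded on $0<r\le r_0$.

*Proof of Theorem 1.2.* A pair $Z$ solves $(SDLCP)_{r,M,\bar q}$ if and only if $Z/\sqrt r$ solves (2) with $y=(q+r\bar q)/\sqrt r$. This scaling preserves regularity.

By Theorem 1.1, the pairs $(r,\bar q)$ with $y\in\Sigma$ form a set of dimension at most $\bar n-m<\bar n$. Its projection to the $\bar q$-space has measure zero. For every other $\bar q\in\mathcal M(r_0)$, Lemma 2.3 shows that the path is unique, regular and analytic. It is bounded and semialgebraic, so it converges, and its limit solves $(SDLCP)$. This proves (a).

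The pairs $(r,\bar q)$ with $y\in\Gamma$ form a set of dimension at most $\bar n-m+1$. For $m\ge2$ its projection has measure zero. For $m=1$ almost every fiber of the projection is finite. This proves (b). ∎

The classical proof of maximal complementarity (Goldfarb and Scheinberg, 1998) uses $XY=rI$ to bound the eigenvalues of $X$ from below. A singular weight gives no such bound. We show instead that a defective limit would have to move with $G$ in a way that (5) forbids.

*Proof of Theorem 1.3.* Let $\mathcal D$ be the set of $(G,\bar q)\in\mathbb R^{n\times m}\times\mathcal M(r_0)$ for which the system has a regular solution for all $0<r\le r_0$. This set is semialgebraic, and it has full measure by Theorem 1.2 and Fubini's theorem. On $\mathcal D$ the limit $\tilde Z=(\tilde X,\tilde Y)$ of the path exists and is a semialgebraic function of $(G,\bar q)$. By symmetry it suffices to show that $\operatorname{ran}\tilde X=\mathcal R_X$ almost everywhere.

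*Step 1.* At every point of $\mathcal D$,

$$G^Tv=0\quad\text{for all }v\in\mathcal R_X\cap\ker\tilde X. \tag{8}$$

Indeed, for $v\in\mathcal R_X=\operatorname{ran}X^\star$, estimate (7) gives $v^TYv\le c_vr$ along the path for $r\le r_0/2$. Moreover,

$$\frac{d}{dt}\,e^{-tX}Ye^{-tX}=-2r\,e^{-tX}GG^Te^{-tX}.$$

Integration gives, for every $t_0>0$,

$$2\int_0^{t_0}\|G^Te^{-tX}v\|^2\,dt\le v^TYv/r\le c_v .$$

If $\tilde Xv=0$, then letting $r\downarrow0$ yields $2t_0\|G^Tv\|^2\le c_v$. Since $t_0$ is arbitrary, (8) follows.

*Step 2.* Let $(G,\bar q)$ and $(G',\bar q+Q(D))$ lie in $\mathcal D$, where $D\in\mathcal S^n$. Then

$$\langle\tilde X'-\tilde X,D\rangle\le2\|G'-G\|^2 . \tag{9}$$

To see this, compare the two paths at the same $r$. We have $(X'-X,\ Y'-Y-rD)\in\mathcal N$. Apply (1), and then (5) with the factors $\sqrt rG$ and $\sqrt rG'$:

$$r\langle X'-X,D\rangle\le\langle X'-X,Y'-Y\rangle\le2r\|G'-G\|^2 .$$

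Dividing by $r$ and letting $r\downarrow0$ gives (9).

*Step 3.* Suppose that $\operatorname{ran}\tilde X\ne\mathcal R_X$ on a set of positive measure. This set is semialgebraic, so it contains an open set on which $\tilde X$ is $C^1$ and has constant rank. There the pseudoinverse $\tilde X^+$ is also $C^1$.

Let $g:=Ge_1$ be the first column of $G$, let $w:=\tilde X^+g$, and let $\Pi$ be the orthogonal projection onto $\mathcal R_X$. Since $\operatorname{ran}\tilde X\subset\mathcal R_X$, statement (8) implies

$$\tilde Xw=\Pi g$$

throughout the open set.

Fix a point $(G,\bar q)$ of this set and a unit vector $v\in\mathcal R_X\cap\ker\tilde X$. With $w$ evaluated at this point, put $S:=vw^T+wv^T$. Consider the line

$$t\mapsto\big(G+tve_1^T,\ \ \bar q+2tQ(S)\big),$$

and denote by $\dot X$ the derivative of $\tilde X$ along it at $t=0$. Differentiating $\tilde Xw=\Pi g$ and multiplying by $v^T$ gives $v^T\dot Xw=v^Tv=1$. Thus $\langle\dot X,S\rangle=2$.

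On the other hand, (9) with $D=2tS$ gives

$$2t\,\langle\tilde X(t)-\tilde X(0),S\rangle\le2t^2,$$

and hence $\langle\dot X,S\rangle\le1$. This contradiction proves the theorem. ∎

**Example 3.1** Let $[P,Q]Z=X-Y$, so that $W=q+r\bar q$ along the path, and let $r_0=1$.

(a) *Rank zero is not enough.* For $M=0$ and $q=I$, the matrix $U=((I+r\bar q)^2)^{1/2}$ has a kink in $(0,1)$ for every $\bar q$ in the open set $\bar q\prec-I$.

(b) *Exceptional vectors $\bar q$ occur for every singular $M$.* Take $q=I$ and $\bar q=-2I$. Then $Uv=|1-2r|v$ for $v\in\ker M$.

(c) *For $m=1$, contact with the boundary can be stable.* Let $n=2$ and $M=gg^T$, and let $g^\perp$ be $g$ rotated by a right angle. Then $W\in\mathcal B$ if and only if $g^T(q+r\bar q)g^\perp=0$. Unless $q$ is a multiple of $I$, this affine function changes sign in $(0,1)$ for a nonempty open set of pairs $(g,\bar q)$.

**Example 3.2** *Theorem 1.3 does not hold for every $G\neq 0$.* Let $n=2$, $[P,Q]Z=(X_{12},Y_{11},Y_{22})$ and $q=0$. This problem is monotone, and $(I,0)$ is a strictly complementary solution. Take $G=e_1$ and any $\bar q\in\mathcal M(r_0)$, so that $\bar q_2,\bar q_3>0$.

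Along the path, $Y=O(r)$. The $(2,2)$ entry of $X\circ Y=rM$ reads $r\bar q_1Y_{12}+r\bar q_3X_{22}=0$. Hence $X_{22}\to0$, and the limit is not maximally complementary.

## 4. Analyticity at $r=0$

Let Assumption 1.2 hold, and let $Z^\star$ be a strictly complementary solution. If the solution is not unique, then $Z^\star$ is not regular. As in Preiß and Stoer (2004), we remove this degeneracy by rescaling part of the unknowns by $r$. Put

$$\mathcal L:=\{(A,B)\in\mathcal N\mid Y^\star A=X^\star B=0\},\qquad\mathcal A:=Z^\star+\mathcal L,$$

and let $\mathcal L'$ be a complement of $\mathcal L$ in $\mathcal S^n\times\mathcal S^n$.

The affine space $\mathcal A$ contains all solutions of $(SDLCP)$. Each $Z^0\in\mathcal A$ satisfies $[P,Q]Z^0=q$. It also satisfies $X^0Y^0=0$, because the ranges of $X^0$ and $Y^0$ lie in the orthogonal spaces $\mathcal R_X$ and $\mathcal R_Y$. If moreover $X^0+Y^0\succ0$, then $Z^0$ is a strictly complementary solution, and Lemma 2.2(c) with $M=0$ gives $\ker\Psi_{Z^0}=\mathcal L$.

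For $r\ne0$, every pair has a unique representation

$$Z=Z^0+rZ^1,\qquad Z^0\in\mathcal A,\quad Z^1\in\mathcal L'.$$

In these variables,

$$\big([P,Q]Z-q,\ 2X\circ Y\big)=r\,\Psi_{Z^0+rZ^1/2}(Z^1).$$

So the equations of the path become

$$\Psi_{Z^0+rZ^1/2}(Z^1)=(\bar q,2M). \tag{10}$$

This is a polynomial system of $2\bar n$ equations in $2\bar n$ unknowns, and it makes sense for $r=0$ as well.

**Lemma 4.1** *Fix $M\succeq0$. For almost every $\bar q$, the Jacobian of (10) with respect to $(Z^0,Z^1)$ is nonsingular at every solution with $r=0$ and $X^0+Y^0\succ0$.*

*Proof.* Let $U^0:=X^0+Y^0\succ0$. The linear map $Z^1\mapsto H_{Y^0}(X^1)+H_{X^0}(Y^1)$ sends $(C,C)$ to $H_{U^0}(C)$, so it maps $\mathcal S^n\times\mathcal S^n$ onto $\mathcal S^n$. It vanishes on $\mathcal L$, so its restriction to $\mathcal L'$ is still onto. Therefore

$$\mathcal V:=\{(Z^0,Z^1)\in\mathcal A\times\mathcal L'\mid X^0+Y^0\succ0,\ \ H_{Y^0}(X^1)+H_{X^0}(Y^1)=2M\}$$

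is a smooth manifold of dimension $\bar n$, or is empty. By Sard's theorem, almost every $\bar q$ is a regular value of the map $(Z^0,Z^1)\mapsto[P,Q]Z^1$ on $\mathcal V$. This is the assertion. ∎

*Proof of Theorem 1.4.* The pairs $(G,\bar q)$ for which the conclusion of Lemma 4.1 fails with $M=GG^T$ form a semialgebraic set. By Fubini's theorem it has measure zero. Fix $(G,\bar q)\in\mathcal D$ outside this set such that the limit $\tilde Z$ is strictly complementary. By Theorem 1.3, almost every pair qualifies.

Write the path as $Z^0(r)+rZ^1(r)$. Since $\tilde Z\in\mathcal A$, we have $Z^0(r)\to\tilde Z$ and $rZ^1(r)\to0$. The operators on the left of (10) therefore converge to $\Psi_{\tilde Z}$, which is injective on $\mathcal L'$. Hence $Z^1(r)$ is bounded as $r\downarrow0$.

Any cluster point of $Z^1(r)$, together with $Z^0=\tilde Z$, solves (10) for $r=0$. By the choice of $(G,\bar q)$, the Jacobian is nonsingular there. The implicit function theorem now gives an analytic solution of (10) for $|r|<\varepsilon$ and all data near $(G,\bar q)$.

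After shrinking this neighborhood, we may assume that the Jacobian stays nonsingular and that $Z:=Z^0+rZ^1$ satisfies $X+Y\succ0$. For $r=0$, the pair $Z$ is then a strictly complementary solution of $(SDLCP)$. For $0<r<\varepsilon$ it satisfies $X,Y\succeq0$ by the observation following (3). It is also regular, since $(Z^0,Z^1)\mapsto Z$ is an affine bijection. By Lemma 2.3 it is the unique point of the path.

Finally, apply Lemma 2.3 at each $r\in[\varepsilon/2,r_0]$. By compactness, finitely many of the resulting neighborhoods cover this interval. They give a common neighborhood $\mathcal O$ of $(G,\bar q)$, and the local solutions agree by uniqueness. ∎

## 5. A high-order method

The method of Preiß and Stoer (2003) lets the weight absorb the error of the Taylor polynomial. A singular weight leaves no room for this. We keep their scheme of recentering combined with slowly growing neighborhoods, but use $\Phi$ to transfer the error to $\bar q$. The weight then remains exactly $M$.

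Let Assumption 1.2 hold, and fix $1\le m\le n$ and a degree $p\ge1$. Choose $G\in\mathbb R^{n\times m}$ and $W_0\in\mathcal S^n$, and set

$$M:=GG^T,\qquad r_0:=1,\qquad Z_0:=\Phi(W_0,M),\qquad\bar q_0:=\bar q:=[P,Q]Z_0-q .$$

For $G\ne0$, the set $\mathcal B$ is closed and has measure zero. For $W_0\notin\mathcal B$, Lemma 2.2 shows that $X_0,Y_0\succ0$ and that $Z_0$ is regular. Hence $\bar q\in\mathcal M(1)$, and $W_0\mapsto\bar q$ is a local diffeomorphism there. So for almost every $(G,W_0)$, the conclusion of Theorem 1.4 holds at $(G,\bar q)$.

For such a choice there is $\beta^\star>0$ such that $(r,\bar q')\mapsto Z(r,M,\bar q')$ is analytic on the compact set

$$\mathcal C:=[0,1]\times\{\bar q'\mid\|\bar q'-\bar q\|\le\beta^\star\}.$$

Choose a tolerance $0<\beta\le\beta^\star$ and put

$$\beta_k:=\beta\,\frac{k+1}{k+2},\qquad\delta_k:=\beta_{k+1}-\beta_k=\frac{\beta}{(k+2)(k+3)} .$$

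The iterates will satisfy

$$Z_k=Z(r_k,M,\bar q_k),\qquad0<r_k\le1,\qquad\|\bar q_k-\bar q\|\le\beta_k . \tag{11}$$

This is true for $k=0$. Assume it for $k$, and define for $0\le\nu\le r_k$

$$\bar q(\nu):=\bar q_k+(r_k-\nu)(\bar q-\bar q_k),\qquad\bar Z(\nu):=Z(\nu,M,\bar q(\nu)).$$

The Taylor coefficients $Z^{[j]}$ of $\bar Z$ at $\nu=r_k$ solve linear equations with a single bijective operator:

$$\begin{aligned}\Psi_{Z_k}(Z^{[1]})&=\big(\bar q_k+r_k(\bar q_k-\bar q),\ 2M\big),\\ \Psi_{Z_k}(Z^{[2]})&=\big(\bar q_k-\bar q,\ -2X^{[1]}\circ Y^{[1]}\big),\\ \Psi_{Z_k}(Z^{[j]})&=\Big(0,\ -2\sum_{i=1}^{j-1}X^{[i]}\circ Y^{[j-i]}\Big),\qquad j\ge3 .\end{aligned}$$

Let $\hat W(\nu)$ be the Taylor polynomial of degree $p$ of $\bar X-\bar Y$, and put $\hat Z(\nu):=\Phi(\hat W(\nu),\nu M)$. The step is determined by the search

$$r_{k+1}:=\min\big\{\nu\in[0,r_k]\ \big|\ \|[P,Q]\hat Z(\nu)-q-\nu\bar q\|\le\nu\beta_{k+1}\big\}. \tag{12}$$

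The set in (12) is closed and contains $r_k$, so the minimum exists. Put $Z_{k+1}:=\hat Z(r_{k+1})$. If $r_{k+1}=0$, this pair solves $(SDLCP)$ and we stop. Otherwise we set

$$\bar q_{k+1}:=([P,Q]Z_{k+1}-q)/r_{k+1}.$$

Then (11) holds for $k+1$, by (12) and the uniqueness in Theorem 1.4.

To estimate the step, write $h:=r_k-\nu\in[0,1]$. The points $(\nu,\bar q(\nu))$ lie on a segment in $\mathcal C$ of slope at most $\beta^\star$. Hence the derivatives of $\bar Z$ up to order $p+1$ are bounded independently of $k$. By Taylor's formula and Lemma 2.1, there is $c>0$, independent of $k$, with

$$\|\hat Z(\nu)-\bar Z(\nu)\|+\|[P,Q](\hat Z(\nu)-\bar Z(\nu))\|\le ch^{p+1}. \tag{13}$$

Since $\|\bar q(\nu)-\bar q\|\le(1-h)\beta_k$ and $\beta_k\ge\beta/2$, the inequality in (12) holds whenever

$$ch^{p+1}\le\nu\,(\delta_k+h\beta/2). \tag{14}$$

**Theorem 5.1** *Let Assumption 1.2 hold and let $1\le m\le n$. For almost every $(G,W_0)\in\mathbb R^{n\times m}\times\mathcal S^n$ there is $\beta^\star>0$ such that the following is true for $0<\beta\le\beta^\star$ and $p\ge1$. The method is well defined, and its iterates satisfy $X_k,Y_k\succeq0$ and $X_k\circ Y_k=r_kGG^T$. It either stops with a solution or converges to a strictly complementary solution. There are constants $\theta<1$ and $d$ such that at every step*

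$$r_{k+1}\le\theta r_k,\qquad r_{k+1}\le d\,(1+\ln^2r_k)\,r_k^{p+1}.$$

*In particular, $r_k$ converges with Q-order at least $p+1-\epsilon$ for every $0<\epsilon<1$.*

*Proof.* Let $\theta:=2c/(2c+\beta)$. For $\nu=\theta r_k$ we have $ch=\nu\beta/2$, so

$$ch^{p+1}\le ch^2=\nu h\beta/2.$$

Thus (14) holds and $r_{k+1}\le\theta r_k$. It follows that $k\le\ln r_k/\ln\theta$.

Condition (14) also holds for $\nu=cr_k^{p+1}/\delta_k$ if this number is at most $r_k$. If it is larger, it trivially bounds $r_{k+1}$. In both cases

$$r_{k+1}\le\frac c\beta\,(k+2)(k+3)\,r_k^{p+1},$$

and the bound on $k$ gives the second estimate.

By (13) and the bound on the first derivative of $\bar Z$, we have $\|Z_{k+1}-Z_k\|=O(r_k)$. So the iterates converge if the method does not stop. By (11), their limit equals $Z(0,M,\bar q')$ for any cluster point $\bar q'$ of the $\bar q_k$. It is therefore strictly complementary. ∎

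**Remark 5.1** The threshold $\beta^\star$ and the constants $\theta$ and $d$ depend on the data and on $(G,W_0)$, and we have no a priori estimates for them. Theorem 5.1 is thus not a complexity bound. We leave open whether paths with random weights of small rank can be followed in a polynomial number of steps.
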